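\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The inexact inertial Krasnoselskii-Mann algorithm under averaged parameter conditions, with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
The known a priori convergence theorems for the inexact inertial Krasnoselskii-Mann algorithm impose an inequality between inertia and relaxation at every step. We show that, for a nonexpansive operator, such an inequality may fail infinitely often if other steps compensate. Weak convergence is proved under an explicit condition on sums over consecutive steps. The parameters need not be monotone, the inertia may exceed one, and boundedness of the iterates is a conclusion. The condition is necessary and sufficient for all parameter sequences of period at most three, and for two families of arbitrary period. For constant relaxation and independent inertial parameters with a common law on $[0,1]$, we find the exact condition for almost sure convergence. It involves only two moments of the law. For example, the proximal point algorithm with alternated inertia $\alpha$ converges for every solvable monotone inclusion if and only if $\alpha\le\sqrt2$; the earlier bound was $1$.

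\textbf{Key words}: Nonexpansive operator; inexact inertial Krasnoselskii-Mann iteration; periodic inertia; random inertia.

\textbf{AMS Subject Classification}: 47H09; 47H05; 47J26; 90C25.

\section{Introduction}

In what follows, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $T:H\to H$ is a nonexpansive operator whose fixed point set $\Fix(T)$ is nonempty.

The proximal point algorithm and the common splitting algorithms are instances of the Krasnoselskii-Mann (KM) iteration $z^{k+1}=(1-\lambda_k)z^k+\lambda_kTz^k$. It converges weakly to a fixed point when $\lambda_k\in[0,1]$ and $\sum_k\lambda_k(1-\lambda_k)=+\infty$, and it tolerates summable errors \cite{BC,Combettes}. Inertial versions were developed by Alvarez and Attouch \cite{AA}, Maing\'e \cite{Mainge} and Bo\c{t} et al.\ \cite{BCH}. Cui, Yang, Tang and Zhu \cite{Cui} combined inertia and errors in the scheme
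\begin{equation}\label{alg}
\left\{
\begin{aligned}
\mu^{k}&=z^{k}+\alpha_{k}(z^{k}-z^{k-1}),\\
z^{k+1}&=\mu^{k}+\lambda_{k}(T\mu^{k}+e^{k}-\mu^{k}).
\end{aligned}
\right.
\end{equation}
Both of their weak convergence theorems assume that $\{z^k\}$ is bounded. The first also assumes a summability property of the increments. The second, \cite[Theorem 3.2]{Cui}, replaces that property by conditions on the parameters: they are nondecreasing, $0\le\alpha_k\le\alpha<1$, and for suitable $\delta,\varepsilon>0$,
\begin{equation}\label{old}
0<\lambda\le\lambda_k\le\frac{\delta-\alpha[\alpha(1+\alpha)+\alpha\delta+\varepsilon]}{\delta[1+\alpha(1+\alpha)+\alpha\delta+\varepsilon]}.
\end{equation}

Better conditions for the exact iteration are given in \cite{IH,Dong,MFP}. The closest result for \eqref{alg} is due to Cortild and Peypouquet \cite{CP}, who removed the boundedness assumption. They take $\{\alpha_k\}$ nondecreasing and require at each step an inequality which, for constant parameters, reads
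\begin{equation}\label{const}
\lambda\alpha(1+\alpha)<(1-\lambda)(1-\alpha)^2.
\end{equation}
Their numerical tests with plane rotations indicate that \eqref{const} leaves little room for improvement when the parameters are constant. Attouch and Cabot \cite{AC} allow nonmonotone inertia, and also $\alpha_k\to1$ with $\lambda_k\to0$, again under a step-by-step inequality. For alternated inertia, where $\alpha_k$ equals $0$ and $\alpha$ in turn, the known condition is $\lambda(1+\alpha)\le1$ \cite{MP,IH}. All these conditions come from comparing an iterate with a fixed point, so they use only quasi-nonexpansiveness.

Our aim is to go beyond what that comparison can give. We attach to the parameters explicit numbers $v_k$, which equal $\lambda_k(1-\lambda_k)$ when there is no inertia. The parameter conditions of \cite{Cui,CP} force $\liminf v_k>0$. We obtain the following results.
\begin{enumerate}
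\item Weak convergence holds under lower bounds on sums of consecutive $v_k$, so infinitely many $v_k$ may be negative (Theorem \ref{main}). Conversely, long averages of the $v_k$ must be asymptotically nonnegative (Theorem \ref{converse}).
\item For all parameters of period $N\le3$, and for two families with arbitrary period $N$, convergence for every $T$ is equivalent to $v_0+\dots+v_{N-1}\ge0$ (Theorem \ref{periodic}).
\item Let $\lambda_k\equiv\lambda$, and let the $\alpha_k\in[0,1]$ be independent and identically distributed, with $\nu_1=\E\alpha_0<1$ and $\nu_2=\E\alpha_0^2$. Then almost sure convergence for every $T$ is equivalent (Theorem \ref{random}) to
\begin{equation}\label{rand}
\lambda(\nu_1+\nu_2)(1+\nu_1)\le(1-\lambda)(1-\nu_1)(1-\nu_2).
\end{equation}
\end{enumerate}
Theorem \ref{main} is false for continuous quasi-nonexpansive operators (Example \ref{ex1}).

The proofs start from the distance recursion of \cite{AA}, weighted by the numbers $t_k$ of \cite{AC}. To this we add nonexpansiveness between $\mu^k$ and $\mu^{k+1}$. Without inertia, that inequality gives the classical monotonicity of the KM residual. Combining inequalities between pairs of iterates is also the principle behind performance estimation \cite{DT} and periodic long steps in gradient descent \cite{Grimmer}. Conditions in expectation for random relaxation parameters, without inertia, appear in \cite{CM}.

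Section 2 collects the tools and defines $v_k$. Section 3 contains the convergence theorems and their converses. Section 4 treats monotone inclusions, and Section 5 states what remains open.

\section{Preliminaries}

We write $[x]_+=\max\{x,0\}$, and empty sums are zero. The letter $c$ denotes positive constants that may change from line to line. Neither $c$ nor the constants in $O(\cdot)$ depend on the iteration index.

Put $r(x)=x-Tx$. Nonexpansiveness of $T$ is equivalent to
\begin{equation}\label{coco}
\|r(x)-r(y)\|^2\le2\langle r(x)-r(y),x-y\rangle,\quad\forall x,y\in H.
\end{equation}
In particular $r$ is $2$-Lipschitz. Given $z^*\in\Fix(T)$, we set
\[
\sigma(x)=2\langle r(x),x-z^*\rangle-\|r(x)\|^2 .
\]
Then $\sigma\ge0$ by \eqref{coco}, and expansion gives
\begin{equation}\label{dsigma}
\sigma(y)-\sigma(x)=2\langle r(x),y-x\rangle+\langle r(y)-r(x),\,2(y-z^*)-r(x)-r(y)\rangle .
\end{equation}

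The first lemma combines the demiclosedness principle with Opial's lemma.

\begin{lemma}[\cite{BC}]\label{opial}
If $r(z^k)\to0$ and $\lim_k\|z^k-z^*\|$ exists for each $z^*\in\Fix(T)$, then $\{z^k\}$ converges weakly to a point of $\Fix(T)$.
\end{lemma}

\begin{lemma}[\cite{RS}]\label{rs}
Let $U_k,Y_k,\beta_k,\beta_k'$ be finite nonnegative random variables adapted to a filtration $\{\mathcal F_k\}$. Suppose that almost surely $\sum_k(\beta_k+\beta_k')<+\infty$ and
$\E[U_{k+1}\mid\mathcal F_k]\le(1+\beta_k)U_k-Y_k+\beta_k'$ for all $k$.
Then almost surely $U_k$ has a finite limit and $\sum_kY_k<+\infty$.
\end{lemma}

\begin{definition}
The parameters $\{\alpha_k\},\{\lambda_k\}$ are \emph{admissible} if the sequence $\{z^k\}$ of \eqref{alg} converges weakly to a fixed point for every choice of $H$, $T$, $z^{-1}$, $z^0$ and errors with $\sum_k\|e^k\|<+\infty$.
\end{definition}

Let $\pi_{k,n}=\alpha_k\cdots\alpha_{n-1}$, with $\pi_{k,k}=1$, and let
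\[
t_k=\sum_{n\ge k}\pi_{k,n},\qquad s_k=t_k-1=\alpha_kt_{k+1}.
\]
For deterministic parameters we work under the assumption
\begin{equation}\label{A}
0<\lambda\le\lambda_k\le\lambda'<1,\qquad\alpha_k\ge0,\qquad\bar t:=\sup_kt_k<+\infty .
\end{equation}
The last requirement holds if $\sup_k\alpha_k<1$. It is also necessary for admissibility. Indeed, for $T=I$ a single error $e^k$ shifts the limit by $\lambda_kt_{k+1}e^k$, and the uniform boundedness principle applies.

\begin{definition}\label{defv}
Assume \eqref{A} and choose any $b_0>0$. For $k\ge0$ define
\[
a_k=\alpha_kb_k,\qquad b_{k+1}=a_k+\lambda_k,\qquad
\omega_k=\alpha_k(1+\alpha_k)t_{k+1},\qquad q_k=\sum_{n\ge k}\pi_{k,n}\omega_nb_n,
\]
\[
w_k=\lambda_k(1-\lambda_k)t_{k+1},\qquad p_k=\lambda_kq_{k+1},\qquad v_k=w_k-p_k .
\]
\end{definition}

In the energy estimate below, $w_k$ is the gain from relaxation at step $k$, and $p_k$ is the loss caused by carrying that step forward through inertia.

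\begin{lemma}\label{par}
Assume \eqref{A}. Then:

\noindent\emph{(i)} $\pi_{k,n}\le\bar t\,(1-1/\bar t)^{n-k}$, all sequences in Definition \ref{defv} are bounded, and $\inf_kb_k>0$;

\noindent\emph{(ii)} $q_kb_k-\omega_kb_k^2=q_{k+1}a_k=q_{k+1}b_{k+1}-p_k$;

\noindent\emph{(iii)} $q_k\ge s_kt_kb_k$ and $\lambda_kt_{k+1}a_{k+1}\le p_k\le c\,\alpha_{k+1}$.
\end{lemma}

\begin{proof}
(i) Multiply the identities $\alpha_j=(t_j/t_{j+1})(1-1/t_j)$. The other claims follow from this geometric bound and from $b_{k+1}\ge\lambda$.

(ii) This follows from $q_k=\omega_kb_k+\alpha_kq_{k+1}$.

(iii) The same recursion gives $q_k\le c\,\alpha_k$. Since $s_kt_k=\omega_k+\alpha_k^2s_{k+1}t_{k+1}$, it also gives
\[
q_k-s_kt_kb_k=\alpha_k(q_{k+1}-s_{k+1}t_{k+1}a_k)\ge\alpha_k(q_{k+1}-s_{k+1}t_{k+1}b_{k+1}).
\]
Iterating and using (i), we get $q_k\ge s_kt_kb_k\ge t_ka_k$.
\end{proof}

\section{The inexact inertial Krasnoselskii-Mann algorithm under averaged conditions}

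We first prove the general convergence theorem and its converse. We then derive the exact conditions for periodic and for random parameters.

\begin{theorem}\label{main}
Let $z^{-1},z^0\in H$ and let $\{z^k\},\{\mu^k\}$ be given by \eqref{alg}. Assume that:

\noindent\emph{(a)} \eqref{A} holds and $\sum_k\|e^k\|<+\infty$;

\noindent\emph{(b)} $\inf_{0\le k\le n}\sum_{j=k}^nv_j>-\infty$;

\noindent\emph{(c)} there is $k_0\ge1$ such that, for every $k\ge k_0$ with $\alpha_k>0$,
\begin{equation}\label{W}
[v_{k-1}]_++[v_k+\lambda_kp_k]_++\sum_{j=k+1}^{n}v_j\ge0,\quad\forall n>k .
\end{equation}
Then:

\noindent\emph{(i)} $\{z^k\}$ is bounded.

\noindent\emph{(ii)} $\|T\mu^k-\mu^k\|\to0$ and $\|z^{k+1}-z^k\|\to0$.

\noindent\emph{(iii)} $\|z^k-z^*\|$ has a limit for each $z^*\in\Fix(T)$, and $\{z^k\}$ converges weakly to a point of $\Fix(T)$.

\noindent\emph{(iv)} If also $\liminf_k\sum_{j=k}^{k+N-1}v_j>0$ for some $N$, then $\sum_k\|T\mu^k-\mu^k\|^2$ and $\sum_k\|z^{k+1}-z^k\|^2$ are finite, and $\min_{i\le k}\|T\mu^i-\mu^i\|^2=o(1/k)$.
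\end{theorem}

\begin{proof}
Fix $z^*\in\Fix(T)$ and write
\[
d^k=z^k-z^{k-1},\quad r^k=r(\mu^k),\quad R_k=\|r^k\|^2,\quad\sigma_k=\sigma(\mu^k),\quad\psi_k=\|z^k-z^*\|^2 .
\]
Let $M_k=1+\max_{-1\le j\le k}\|z^j-z^*\|$. The vectors $d^k$, $r^k$ and $\mu^k-z^*$ are $O(M_k)$, and
\begin{equation}\label{d}
d^{k+1}=\alpha_kd^k-\lambda_k(r^k-e^k).
\end{equation}

(i) \emph{Step 1: an energy identity.} We have
\begin{align*}
\|\mu^k-z^*\|^2&=(1+\alpha_k)\psi_k-\alpha_k\psi_{k-1}+\alpha_k(1+\alpha_k)\|d^k\|^2,\\
\psi_{k+1}&=\|\mu^k-z^*\|^2-\lambda_k(1-\lambda_k)R_k-\lambda_k\sigma_k+O(M_k\|e^k\|).
\end{align*}
Put $E_k=t_k\psi_k-s_k\psi_{k-1}$. Combining the two lines and multiplying by $t_{k+1}$ gives
\begin{equation}\label{E}
E_{k+1}-E_k=\omega_k\|d^k\|^2-w_kR_k-\lambda_kt_{k+1}\sigma_k+O(M_k\|e^k\|).
\end{equation}
Next, define
\[
m^k=-d^k/b_k,\qquad f^k=r^k-m^k,\qquad\gamma_k=a_k/b_{k+1}\in[0,1),\qquad D_k=p_k\gamma_k\|f^k\|^2 .
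\]
By \eqref{d}, $m^{k+1}=\gamma_km^k+(1-\gamma_k)(r^k-e^k)$. Since $b_{k+1}(1-\gamma_k)=\lambda_k$, it follows that
\[
q_{k+1}b_{k+1}\|m^{k+1}\|^2=q_{k+1}a_k\|m^k\|^2+p_kR_k-D_k+O(M_k\|e^k\|).
\]
Add this to \eqref{E} and use Lemma \ref{par}(ii). For $V_k=E_k+q_kb_k\|m^k\|^2$ we obtain
\begin{equation}\label{V}
V_{k+1}-V_k=-v_kR_k-D_k-\lambda_kt_{k+1}\sigma_k+O(M_k\|e^k\|).
\end{equation}
With $u^k=t_kz^k-s_kz^{k-1}$, Lemma \ref{par}(iii) gives
\begin{equation}\label{u}
\|u^k-z^*\|^2=E_k+s_kt_k\|d^k\|^2\le V_k .
\end{equation}

\emph{Step 2: two bounds on the growth of the residual.} Put $\Delta^k=r^{k+1}-r^k$ and $\ell_k=\lambda_k+a_{k+1}$. We have $\mu^{k+1}-\mu^k=-\lambda_k(r^k-e^k)-a_{k+1}m^{k+1}$ and $r^k-m^{k+1}=\gamma_kf^k+(1-\gamma_k)e^k$. Hence
\begin{gather}
\mu^{k+1}-\mu^k=-\ell_kr^k+\xi^k,\quad\text{where }\ \xi^k=a_{k+1}\gamma_kf^k+O(\|e^k\|),\label{xi}\\
f^{k+1}=\Delta^k+\gamma_kf^k+O(\|e^k\|).\label{f}
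\end{gather}
Apply \eqref{coco} to $\mu^{k+1}$ and $\mu^k$. Since $2\langle\Delta^k,r^k\rangle=R_{k+1}-R_k-\|\Delta^k\|^2$, the result is
\begin{equation}\label{two}
\ell_k(R_{k+1}-R_k)\le2\langle\Delta^k,\xi^k\rangle-(1-\ell_k)\|\Delta^k\|^2 .
\end{equation}
We use this in two ways. First, by \eqref{xi} and \eqref{f}, the right-hand side equals
\[
2a_{k+1}\langle\Delta^k,f^{k+1}\rangle-(1-\lambda_k+a_{k+1})\|\Delta^k\|^2+O(M_{k+1}\|e^k\|).
\]
Complete the square in $\Delta^k$ and note that $\ell_k(1-\lambda_k+a_{k+1})\ge a_{k+1}(1+a_{k+1})$. After a shift of the index this yields
\begin{equation}\label{back0}
[R_k-R_{k-1}]_+\le\frac{a_k}{1+a_k}\|f^k\|^2+O(M_k\|e^{k-1}\|).
\end{equation}
The number $\theta=\sup_k(a_k+\lambda_k)/(a_k+1)$ is less than $1$, and $a_k/(1+a_k)\le\theta\gamma_k$. Therefore
\begin{equation}\label{back}
p_k[R_k-R_{k-1}]_+\le\theta D_k+O(M_k\|e^{k-1}\|).
\end{equation}

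Second, suppose that $v_k>0$. Lemma \ref{par}(iii) gives $v_k\le\lambda_kt_{k+1}(1-\ell_k)$. So $\ell_k<1$, and $a_{k+1}/\ell_k=1-\lambda_k/\ell_k\le1-\lambda_k$. Inserting \eqref{xi} in \eqref{two} and then completing the square, we get
\[
[R_{k+1}-R_k]_+\le\frac{a_{k+1}^2\gamma_k^2}{\ell_k(1-\ell_k)}\|f^k\|^2+O(M_{k+1}\|e^k\|).
\]
Multiply by $v_k$ and use $\lambda_kt_{k+1}a_{k+1}\le p_k$. Setting $\chi_k=\lambda_k$ if $v_k>0$ and $\chi_k=1$ otherwise, we have for every $k$
\begin{equation}\label{forw}
[v_k]_+[R_{k+1}-R_k]_+\le(1-\chi_k)D_k+O(M_{k+1}\|e^k\|).
\end{equation}

\emph{Step 3: compensation of the negative $v_k$.} Define
\[
C_k=\sup_{n\ge k}\Big(-\sum_{j=k}^{n-1}v_j\Big),\qquad\kappa_k=v_k+C_k-C_{k+1},\qquad G_k=C_k(R_k-R_{k-1}).
\]
Then $C_k\ge0$ and $\kappa_k\ge0$, and $\{C_k\}$ is bounded by (b). By \eqref{V}, the sequence $\Phi_k=V_k+C_kR_{k-1}$ satisfies
\begin{equation}\label{Phi}
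\Phi_{k+1}-\Phi_k=G_k-\kappa_kR_k-D_k-\lambda_kt_{k+1}\sigma_k+O(M_k\|e^k\|).
\end{equation}
Let $k\ge k_0$. If $\alpha_k>0$, condition (c) gives
\[
C_k\le[v_{k-1}]_++\max\{-v_k,\lambda_kp_k\}\le[v_{k-1}]_++\chi_kp_k .
\]
Then \eqref{back} and \eqref{forw} imply
\begin{equation}\label{G}
[G_k]_+\le(1-\chi_{k-1})D_{k-1}+\theta\chi_kD_k+O(M_k\|e^{k-1}\|).
\end{equation}
If $\alpha_k=0$, then $a_k=0$, and \eqref{G} follows from \eqref{back0} and the boundedness of $C_k$.

We have $(1-\chi_k)+\theta\chi_k\le1-\lambda(1-\theta)$, the errors are summable, and $M_k\ge1$ is nondecreasing. Summing \eqref{Phi} therefore gives
\begin{equation}\label{sum}
\Phi_{n+1}+\sum_{k=k_0}^n\big(\kappa_kR_k+\lambda(1-\theta)D_k+\lambda\sigma_k+[-G_k]_+\big)\le cM_n .
\end{equation}
By \eqref{u}, $\|u^{n+1}-z^*\|^2\le cM_n$. The point $z^{n+1}$ is a convex combination of $z^n$ and $u^{n+1}$, so $M_{n+1}\le\max\{M_n,1+\sqrt{cM_n}\}$. By induction, $M_n\le M$ for any $M\ge M_{k_0}$ with $1+\sqrt{cM}\le M$. This proves (i).

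(ii) From (i), \eqref{sum} and \eqref{G} we get
\begin{equation}\label{fin}
\sum_k\big(\kappa_kR_k+D_k+\sigma_k+|G_k|+\|\xi^k\|^2\big)<+\infty .
\end{equation}
For the last term we used $a_{k+1}^2\gamma_k^2\|f^k\|^2\le cD_k$, which follows from Lemma \ref{par}. By \eqref{xi} and the Lipschitz continuity of $r$,
\begin{equation}\label{prop}
\|r^{k+1}\|\le c\|r^k\|+2\|\xi^k\| .
\end{equation}
By \eqref{dsigma} and \eqref{xi}, $\sigma_{k+1}-\sigma_k=-2\ell_kR_k+O(\|\Delta^k\|+\|\xi^k\|)$. Hence
\begin{equation}\label{RD}
R_k\le c\|\Delta^k\|+o(1).
\end{equation}

Suppose that $\|r^{k+2}\|$ is bounded away from zero for $k$ in an infinite set $K$. Let $J$ be the set of all indices $k-1,k,k+1$ with $k\in K$. By \eqref{prop} and \eqref{RD}, after finitely many elements of $K$ are discarded, both $R_j$ and $\|\Delta^j\|$ are bounded away from zero on $J$.

We claim that $\liminf_{j\in J}\alpha_{j+1}>0$. Otherwise $\alpha_{j+1}\to0$ along a subsequence of $J$. Along it, $p_j\to0$ and $\limsup\ell_j\le\lambda'<1$, so \eqref{two} gives $\limsup(R_{j+1}-R_j)<0$. Since $G_{j+1}\to0$ and $\kappa_jR_j\to0$, we get $C_{j+1}\to0$ and $\kappa_j\to0$. This is impossible, because
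\[
\kappa_j+C_{j+1}\ge v_j\ge\lambda(1-\lambda')-p_j .
\]
Thus $\alpha_k,\alpha_{k+1},\alpha_{k+2}$ are bounded away from zero for large $k\in K$. By Lemma \ref{par}, so are $p_k\gamma_k$ and $p_{k+1}\gamma_{k+1}$. As $D_k\to0$, both $f^k$ and $f^{k+1}$ tend to zero along $K$. Then \eqref{f} gives $\Delta^k\to0$ along $K$, a contradiction. Hence $r^k\to0$, and $d^k\to0$ follows from \eqref{d} and Lemma \ref{par}(i).

(iii) By \eqref{Phi} and \eqref{fin}, $\Phi_k$ converges. By (i) and (ii), $\Phi_k-\psi_k\to0$ and $r(z^k)\to0$. Lemma \ref{opial} applies.

(iv) Since $\{C_k\}$ is bounded, there is a multiple $N'$ of $N$ such that $\sum_{j=k-N'}^{k-1}\kappa_j\ge1$ for all large $k$. One of these $\kappa_j$ is at least $1/N'$. Iterating \eqref{prop} from that index, we obtain
\[
R_k\le c\sum_{j=k-N'}^{k-1}\big(\kappa_jR_j+\|\xi^j\|^2\big).
\]
So $\sum_kR_k<+\infty$ by \eqref{fin}, and $\sum_k\|d^k\|^2<+\infty$ by \eqref{d} and Lemma \ref{par}(i). Finally, $\frac k2\min_{i\le k}R_i\le\sum_{k/2\le i\le k}R_i\to0$.
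\end{proof}

\begin{remark}
Theorem \ref{main} contains the earlier a priori results for \eqref{alg}. Assume (a), and suppose that $\alpha=\limsup\alpha_k<1$ and $\bar\lambda=\limsup\lambda_k$ satisfy \eqref{const}. Then
\[
\limsup_k\omega_kb_k\le\frac{\bar\lambda\alpha(1+\alpha)}{(1-\alpha)^2}<1-\bar\lambda .
\]
Since $q_k\le t_k\sup_{n\ge k}\omega_nb_n$, we get $\liminf v_k>0$. So (b), (c) and the hypothesis of (iv) hold.

(1) Let $\lambda'$ be the upper bound in \eqref{old} and put $\tau=\alpha+\delta\lambda'$. Rearranging the definition of $\lambda'$ gives
\[
\lambda'[\alpha(1+\alpha)+\varepsilon]=(\tau-\alpha)\Big(\frac{1-\lambda'}{\tau}-\alpha\Big)\le(1-\lambda')(\tau-\alpha)\Big(\frac1\tau-\alpha\Big)\le(1-\lambda')(1-\alpha)^2 .
\]
This covers \cite[Theorem 3.2]{Cui}, without its monotonicity and boundedness assumptions.

(2) For \eqref{alg}, the conditions of \cite[Theorem 2.1]{CP} include $\alpha_k\uparrow\alpha<1$ and
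\[
\sup_k\big[\alpha_k(1+\alpha_k)+(\lambda_k^{-1}-1)\alpha_k(1-\alpha_k)-(\lambda_{k-1}^{-1}-1)(1-\alpha_{k-1})\big]<0 .
\]
Passing to a subsequence with $\lambda_{k-1}\to\bar\lambda$ gives \eqref{const} for $\alpha$ and $\bar\lambda$.
\end{remark}

\begin{remark}
Boundedness can also be dropped from \cite[Theorem 3.1]{Cui}, whose proof uses $\sum_k\alpha_k\|d^k\|^2<+\infty$. Assume this and (a). Then \eqref{E} and the equality in \eqref{u} give
$\|u^{n+1}-z^*\|^2+\sum_{k\le n}(w_kR_k+\lambda\sigma_k)\le cM_n$.
As above, $\{M_n\}$ is bounded. Hence $r^k\to0$, $d^k\to0$, and $E_k=\psi_k+o(1)$ converges, so Lemma \ref{opial} applies.
\end{remark}

The next theorem shows that (b) is necessary up to an arbitrarily small shift of the $v_k$. As in the experiments of \cite{CP}, the test operators are rotations.

\begin{theorem}\label{converse}
Assume \eqref{A}.

\noindent\emph{(i)} If the parameters are admissible, then $\inf_{k\le n}\sum_{j=k}^n(v_j+\varepsilon)>-\infty$ for every $\varepsilon>0$.

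\noindent\emph{(ii)} If $\liminf_n\frac1n\sum_{j=0}^nv_j<0$, then for some rotation $T$ of $\mathbb R^2$ the scheme \eqref{alg} with $e^k\equiv0$ has an unbounded solution.
\end{theorem}

\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$. Let $Tz=(1-\zeta)z$, where $|1-\zeta|=1$, $\operatorname{Im}\zeta>0$ and $|\zeta|$ is small. The constants in $O(\cdot)$ will not depend on $\zeta$. Since $2\operatorname{Re}\zeta=|\zeta|^2$,
\[
|1-\lambda_k\zeta|^2=1-\lambda_k(1-\lambda_k)|\zeta|^2,\qquad\operatorname{Re}(\zeta^2)=-|\zeta|^2+O(|\zeta|^4).
\]
Take $e^k\equiv0$ and $z^0=1$, and write $z^{k-1}=(1+x_k)z^k$. The scheme becomes
\begin{equation}\label{ric}
1+x_{k+1}=\frac1{(1-\lambda_k\zeta)(1-\alpha_kx_k)} .
\end{equation}
Let $L_k=\log|z^k/z^{k-1}|^2=-\log|1+x_k|^2$. As long as $|1+x_k|$ and $|1-\alpha_kx_k|$ stay between two positive constants, Taylor's formula gives
\begin{align}
L_{k+1}-\alpha_kL_k&=\log|1-\lambda_k\zeta|^2+\log|1-\alpha_kx_k|^2+\alpha_k\log|1+x_k|^2\nonumber\\
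&=-\lambda_k(1-\lambda_k)|\zeta|^2-\alpha_k(1+\alpha_k)\operatorname{Re}(x_k^2)+O(|\zeta|^3+|x_k|^3).\label{L}
\end{align}

Choose $x_0=b_0\zeta$. If $|x_k|\le(1+\sup_jb_j)|\zeta|$, then \eqref{ric} gives
$x_{k+1}-b_{k+1}\zeta=\alpha_k(x_k-b_k\zeta)+O(|\zeta|^2)$.
By Lemma \ref{par}(i) and induction, $x_k=b_k\zeta+O(|\zeta|^2)$ for all $k$ when $|\zeta|$ is small. Multiplying \eqref{L} by $t_{k+1}$, we get
\[
t_{k+1}L_{k+1}-t_kL_k+L_k=|\zeta|^2(\omega_kb_k^2-w_k)+O(|\zeta|^3).
\]
By Lemma \ref{par}(ii), $\omega_kb_k^2-w_k=-v_k+q_kb_k-q_{k+1}b_{k+1}$. Given $\varepsilon>0$, we can therefore fix $\zeta$ so that
\begin{equation}\label{growth}
\log|z^n/z^{k-1}|^2\ge-|\zeta|^2\sum_{j=k}^n(v_j+\varepsilon)-c,\quad\forall n\ge k\ge0 .
\end{equation}
Taking $k=0$ and $\varepsilon$ small proves (ii).

Now let the parameters be admissible. Since $T$ is linear, the uniform boundedness principle gives $\sup_n|\tilde z^n|\le c\sum_j|e^j|$ for every solution $\tilde z$ of \eqref{alg} with $\tilde z^{-1}=\tilde z^0=0$. For $k\ge2$, let $\tilde z^j=0$ if $j<k-1$ and $\tilde z^j=z^j$ otherwise. This is such a solution. Its only nonzero errors are $e^{k-2}$ and $e^{k-1}$, and both are $O(|z^{k-1}|)$. Hence $|z^n|\le c|z^{k-1}|$ for $n\ge k\ge2$, and \eqref{growth} proves (i).
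\end{proof}

In the following periodic cases the two theorems match exactly.

\begin{theorem}\label{periodic}
Let $\alpha_k\ge0$ and $\lambda_k\in(0,1)$ have period $N$, with $\alpha_0\cdots\alpha_{N-1}<1$. Choose $b_0$ so that $b_N=b_0$. Assume one of the following:

\noindent\emph{(a)} $N\le3$;

\noindent\emph{(b)} in each period, $\alpha_k$ vanishes except possibly at two consecutive indices;

\noindent\emph{(c)} all pairs $(\alpha_k,\lambda_k)$ lie in a sufficiently small neighbourhood of a point of $(0,1)^2$, the neighbourhood depending on that point and on $N$.

\noindent Then the parameters are admissible if and only if
\begin{equation}\label{mean}
\sum_{k=0}^{N-1}t_{k+1}\big[\lambda_k(1-\lambda_k)-\alpha_k(1+\alpha_k)b_k^2\big]\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Assumption \eqref{A} holds and $\{v_k\}$ is periodic. By Lemma \ref{par}(ii), the left-hand side of \eqref{mean} is $S=v_0+\dots+v_{N-1}$. Necessity is Theorem \ref{converse}(ii).

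Let $S\ge0$. Condition (b) of Theorem \ref{main} holds, and it remains to check \eqref{W}. By removing whole periods, we may assume that the sum in \eqref{W} has between $1$ and $N-1$ terms. If the residues modulo $N$ missing from that sum are among those of $k-1$ and $k$, then the left-hand side of \eqref{W} is at least $S$. This settles case (a).

In case (b), let $N\ge4$ and label the two indices $1$ and $2$. Then $v_j=w_j>0$ unless $j\equiv0,1\pmod N$, and only $k\equiv1,2$ must be checked. For these $k$, either all terms of the sum are positive, or the sum reaches the residue $0$. In the latter case the missing residues are among those of $k-1$ and $k$.

In case (c), let $v$ and $p>0$ be the values of $v_k$ and $p_k$ for the constant parameters. The numbers $v_k,p_k$ depend continuously on the $2N$ parameters. If $v\ne0$, all $v_k$ have the sign of $v$ in a small neighbourhood, so $S\ge0$ makes them all positive. If $v=0$, choose the neighbourhood so that $N\max_j|v_j|\le\min_j\lambda_jp_j$. The left-hand side of \eqref{W} is then at least $\lambda_kp_k+\sum_{j=k}^nv_j\ge0$.
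\end{proof}

\begin{remark}\label{sparse}
(1) For $N=1$, \eqref{mean} is \eqref{const} with equality allowed. For $N=2$ it reads
\[
\alpha_0(\lambda_1+\alpha_1\lambda_0)^2+\alpha_1(\lambda_0+\alpha_0\lambda_1)^2\le(1-\alpha_0\alpha_1)^2\Big[\frac{\lambda_0(1-\lambda_0)}{1+\alpha_0}+\frac{\lambda_1(1-\lambda_1)}{1+\alpha_1}\Big].
\]

(2) Suppose that $\alpha_k\alpha_{k+1}=0$ for all $k$, and put $h_k=\lambda_k(1+\alpha_{k+1})$. Without errors, \eqref{alg} reduces to
\begin{equation}\label{long}
\mu^{k+1}=\mu^k+h_k(T\mu^k-\mu^k),
\end{equation}
as noted in \cite{IH} for alternated inertia. Here $t_{k+1}=1+\alpha_{k+1}$ and $q_{k+1}=\alpha_{k+1}h_k$, so $v_k=h_k(1-h_k)$. In particular, let $\lambda_k\equiv\lambda$ and apply inertia $\alpha$ once in every $N\ge2$ steps. These parameters are admissible if and only if
\begin{equation}\label{once}
\lambda\big[(1+\alpha)^2+N-1\big]\le N+\alpha .
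\end{equation}
\end{remark}

\begin{example}\label{ex1}
\emph{Quasi-nonexpansiveness is not enough.} Let $\lambda_k\equiv\frac34$, $\alpha_{2j}=0$ and $\alpha_{2j+1}=\frac12$, so that \eqref{once} holds strictly. Choose a continuous $\varphi:[0,+\infty)\to[-1,\frac{13}{15}]$ that equals $-1$ at the points $(\frac98)^j$ and $\frac{13}{15}$ at the points $\frac54(\frac98)^j$, $j\ge0$. On $\mathbb R$, the operator $Tx=\varphi(|x|)x$ satisfies $\Fix(T)=\{0\}$ and $|Tx|\le|x|$. Yet \eqref{long} with $z^0=1$ gives $z^{2j}=(-\frac98)^j$.
\end{example}

\begin{example}\label{ex2}
\emph{Condition (c) of Theorem \ref{main} cannot be omitted.} On $\mathbb R^2$ let
\[
T(x,y)=\big(-[1-y]_+,\ \max\{[y-1]_+,x\}\big).
\]
This operator fixes $(-1,0)$. It is nonexpansive, because $y\mapsto([1-y]_+,[y-1]_+)$ and $\max:\mathbb R^2\to\mathbb R$ are $1$-Lipschitz. Let $\{h_k\}$ repeat the block consisting of
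\[
1,\ \tfrac12,\ 65,\ \tfrac12,\ 65,\ \tfrac14,\ 65,\ \tfrac12,\ 1
\]
followed by $66969$ terms equal to $\frac12$. Take $(\lambda_k,\alpha_{k+1})=(h_k,0)$ if $h_k<1$ and $(\lambda_k,\alpha_{k+1})=(\frac12,2h_k-1)$ otherwise, with $\alpha_0=0$. Then \eqref{A} holds and Remark \ref{sparse}(2) applies. The sum of the $v_k$ over a period exceeds $66969/4-3\cdot65\cdot64>0$. Starting from $(0,1)$, the first nine steps of \eqref{long} produce
\begin{gather*}
(0,0),\quad(-\tfrac12,0),\quad(-33,0),\quad(-17,0),\quad(1023,0),\quad(767,\,255.75),\\
(-49088,\,33487),\quad(-24544,\,33486.5),\quad(0,\,33485.5).
\end{gather*}
Each remaining step lowers the second coordinate by $\frac12$, so the block ends at $(0,1)$. The iteration cycles.
\end{example}

Such an obstruction does not occur for independent random inertia. There the averaged condition is exact for every law.

\begin{theorem}\label{random}
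Let $\lambda_k\equiv\lambda\in(0,1)$. Let the $\alpha_k$ be independent and identically distributed in $[0,1]$, with $\nu_1=\E\alpha_0<1$ and $\nu_2=\E\alpha_0^2$. Let $\mathcal F_k$ be generated by $\alpha_0,\dots,\alpha_k$.

\noindent\emph{(i)} Suppose that \eqref{rand} holds. Let $H$ be separable, let $z^{-1},z^0\in H$, and let $e^k$ be $\mathcal F_k$-measurable with $\sum_k\|e^k\|<+\infty$ almost surely. Then almost surely $\|T\mu^k-\mu^k\|\to0$ and $\{z^k\}$ converges weakly to a point of $\Fix(T)$.

\noindent\emph{(ii)} If \eqref{rand} fails, there is a rotation $T$ of $\mathbb R^2$ such that the iterates with $e^k\equiv0$ and $z^{-1}=z^0\ne0$ are unbounded with positive probability.
\end{theorem}

\begin{proof}
(i) If $\nu_2=\nu_1^2$, the parameters are constant and Theorem \ref{periodic} applies with $N=1$. So assume $\nu_2>\nu_1^2$, and set
\[
t=\frac1{1-\nu_1},\quad s=t-1,\quad\varepsilon=\frac{t^2(\nu_2-\nu_1^2)}{1-\nu_2}>0,\quad Q=\frac{t^2(\nu_1+\nu_2)}{1-\nu_2},\quad P=Q-\varepsilon .
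\]
Direct computation gives $Q=t(st+\varepsilon)$ and $P=st+\nu_1Q$. Condition \eqref{rand} becomes
\begin{equation}\label{rand2}
(1+\nu_1)Q\le t(\lambda^{-1}-1).
\end{equation}
Fix $z^*\in\Fix(T)$. For $z,y\in H$ write
\[
\mu=z+y,\qquad g=\lambda r(\mu),\qquad d=y-g,\qquad u=z+ty-z^*,
\]
and define
\[
U(z,y)=\|u\|^2-P\|y\|^2+Q\|d\|^2-\tfrac12t\lambda\sigma(\mu).
\]
An exact step followed by inertia $\alpha$ sends $(z,y)$ to $(z+d,\alpha d)$, and it sends $\mu$ to $\mu_\alpha=\mu-g+\alpha d$. Since $u=\mu-z^*+sy$, for every real $\tau$ we have
\begin{equation}\label{tau}
\|u-\tau g\|^2=\|u\|^2-\tau\lambda\sigma(\mu)-2s\tau\langle g,y\rangle+(\tau^2-\tau/\lambda)\|g\|^2 .
\end{equation}

\emph{Step 1: $U$ is coercive.} Using \eqref{tau} with $\tau=t^2$, we find
\[
U(z,y)=\|u-t^2g\|^2+\varepsilon\|y-tg\|^2+\big(Q+t^2/\lambda-t^4-t^2\varepsilon\big)\|g\|^2+(t^2-\tfrac t2)\lambda\sigma(\mu).
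\]
By \eqref{rand2}, $t^2/\lambda\ge t^2+(2t-1)Q$. So the coefficient of $\|g\|^2$ is at least $2tQ+t^2-t^4-t^2\varepsilon=t^2(s^2+\varepsilon)>0$. Hence
\begin{equation}\label{coer}
U(z,y)\ge c\,(\|z-z^*\|^2+\|y\|^2).
\end{equation}

\emph{Step 2: $U$ decreases in expectation.} Let $\E_\alpha$ denote the mean over $\alpha$ with the law of $\alpha_0$. We have $1+t\nu_1=t$ and $z+td-z^*=u-tg$. So \eqref{tau} with $\tau=t$ gives
\begin{align*}
\E_\alpha\|z+d+t\alpha d-z^*\|^2&=\|u-tg\|^2+(1-\nu_2)\varepsilon\|d\|^2\\
&=\|u\|^2-t\lambda\sigma(\mu)-t(\lambda^{-1}-1)\|g\|^2-st\|y\|^2+\big(st+(1-\nu_2)\varepsilon\big)\|d\|^2 .
\end{align*}
Put $\Delta_\alpha=r(\mu_\alpha)-r(\mu)$. By \eqref{coco} for $\mu_\alpha$ and $\mu$,
\[
\|\alpha d-\lambda r(\mu_\alpha)\|^2=\|\mu_\alpha-\mu-\lambda\Delta_\alpha\|^2\le\|\alpha d-g\|^2-\lambda(1-\lambda)\|\Delta_\alpha\|^2 .
\]
Since $y=d+g$,
\[
\E_\alpha\|\alpha d-g\|^2=(\nu_1+\nu_2)\|d\|^2+(1+\nu_1)\|g\|^2-\nu_1\|y\|^2 .
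\]
Insert these three relations in $\E_\alpha U(z+d,\alpha d)$. The coefficient of $\|g\|^2$ is nonpositive by \eqref{rand2}. That of $\|y\|^2$ is $-st-\nu_1Q=-P$. That of $\|d\|^2$ is
\[
st+(1-\nu_2)\varepsilon-\nu_2P+(\nu_1+\nu_2)Q=P+\varepsilon=Q .
\]
Therefore $\E_\alpha U(z+d,\alpha d)\le U(z,y)-Y(z,y)$, where
\[
Y(z,y)=\E_\alpha\Big[\tfrac12t\lambda\big(\sigma(\mu)+\sigma(\mu_\alpha)\big)+Q\lambda(1-\lambda)\|\Delta_\alpha\|^2\Big]\ge0 .
\]

\emph{Step 3: convergence.} Let $y^k=\mu^k-z^k$, $U_k=U(z^k,y^k)$ and $Y_k=Y(z^k,y^k)$. These are $\mathcal F_k$-measurable. With $d=y^k-\lambda r(\mu^k)$,
\[
(z^{k+1},y^{k+1})=\big(z^k+d+\lambda e^k,\ \alpha_{k+1}(d+\lambda e^k)\big).
\]
The function $U$ is a quadratic form in $(z-z^*,y,g)$, and $g$ is a Lipschitz function of $(z,y)$ vanishing at $(z^*,0)$. By \eqref{coer}, the error changes $U_{k+1}$ by at most $c\|e^k\|(\sqrt{U_k}+\|e^k\|)$. Thus
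\[
\E[U_{k+1}\mid\mathcal F_k]\le(1+c\|e^k\|)U_k-Y_k+c(\|e^k\|+\|e^k\|^2).
\]
By Lemma \ref{rs}, almost surely $U_k$ converges and $\sum_kY_k<+\infty$. By \eqref{coer}, $\{(z^k,y^k)\}$ is almost surely bounded.

For $(z,y)$ in a bounded set, \eqref{dsigma} gives
\[
\E_\alpha\big|\alpha\langle r(\mu),d\rangle-\lambda\|r(\mu)\|^2\big|\le c\big(Y+\sqrt Y\big).
\]
As $\alpha$ is not constant, $(x_1,x_2)\mapsto\E_\alpha|\alpha x_1-x_2|$ is a norm on $\mathbb R^2$. Hence $\|r(\mu)\|^2\le c(Y+\sqrt Y)$ on that set, and $\sum_k\|r(\mu^k)\|^4<+\infty$ almost surely. Moreover, $\|y^{k+1}\|\le\alpha_{k+1}(\|y^k\|+\|r(\mu^k)\|+\|e^k\|)$ and $\E\alpha_0^4\le\nu_1<1$. So
\[
\E[\|y^{k+1}\|^4\mid\mathcal F_k]\le\tfrac{1+\nu_1}2\|y^k\|^4+c\big(\|r(\mu^k)\|+\|e^k\|\big)^4 .
\]
Lemma \ref{rs} gives $y^k\to0$ almost surely. Consequently, almost surely $r(z^k)\to0$ and $\|z^k-z^*\|^2=U_k+o(1)$ converges.

As in \cite{CPe}, apply this to a countable dense subset of $\Fix(T)$. Outside one null set, $\|z^k-z^*\|$ converges for all $z^*$ in that subset, and by the triangle inequality for all $z^*\in\Fix(T)$. Lemma \ref{opial} completes the proof of (i).

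(ii) We use the rotation and the notation from the proof of Theorem \ref{converse}, now with $x_0=0$. Put $\eta=\lambda\zeta/(1-\lambda\zeta)$. Then $\operatorname{Im}\eta>0$, $|1+\eta|\ge1$, and $\arg\eta\to\pi/2$ as $\zeta\to0$. Recursion \eqref{ric} becomes
\begin{equation}\label{ric2}
x_{k+1}=\frac{\eta+\alpha_kx_k}{1-\alpha_kx_k}.
\end{equation}
Let $\Sigma$ be the convex cone consisting of $0$ and the numbers with argument in $[\arg\eta,\pi]$. For $x\in\Sigma$, each of the four terms in
\[
(\eta+x)(1-\bar x)=\eta+x+(-\eta\bar x)+(-|x|^2)
\]
belongs to $\Sigma$. Hence $x_k\in\Sigma$ for all $k$, and $|1-\alpha_kx_k|\ge\varsigma:=\sin\arg\eta$. For small $\zeta$, \eqref{ric} now gives $|1+x_k|\le2$, then $|x_k|\le3$, and then $|1+x_k|\ge\frac14$, for all $k$. So \eqref{L} holds and the $L_k$ are uniformly bounded.

The variable $x_k$ is independent of $\alpha_k$, and $|x_{k+1}|\le(|\eta|+\alpha_k|x_k|)/\varsigma$. Since $\E\alpha_0^4<1$ and $\varsigma\to1$, Minkowski's inequality gives $(\E|x_k|^4)^{1/4}=O(|\zeta|)$. Let $b_{k+1}=\alpha_kb_k+\lambda$, now with $b_0=0$. By \eqref{ric2},
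\[
x_{k+1}-b_{k+1}\zeta=\alpha_k(x_k-b_k\zeta)+(\eta-\lambda\zeta)+\alpha_kx_kx_{k+1},
\]
so $(\E|x_k-b_k\zeta|^2)^{1/2}=O(|\zeta|^2)$. The recursion for $b_k$ gives
\[
\E b_k\to\frac{\lambda}{1-\nu_1},\qquad\E b_k^2\to\frac{\lambda^2(1+\nu_1)}{(1-\nu_1)(1-\nu_2)} .
\]
Taking expectations in \eqref{L}, we obtain
\[
\E L_{k+1}-\nu_1\E L_k=|\zeta|^2\big[(\nu_1+\nu_2)\E b_k^2-\lambda(1-\lambda)\big]+O(|\zeta|^3).
\]
As \eqref{rand} fails, the bracket has a positive limit. Hence $\liminf_k\E L_k>0$ for small $\zeta$. The variables $\frac1n\log|z^n|^2=\frac1n\sum_{k=1}^nL_k$ are uniformly bounded, so Fatou's lemma gives $\E\limsup_n\frac1n\log|z^n|^2>0$. This proves (ii).
\end{proof}

\begin{remark}
Theorem \ref{random} includes random restarts, where $\alpha_k$ takes both values $0$ and $1$. In that case $\sup_kt_k=+\infty$ almost surely, so the result is not a pathwise consequence of Theorem \ref{main}.
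\end{remark}

\section{Applications}

We now return to the two algorithms considered in \cite[Section 4]{Cui}. Let $A:H\to2^H$ be maximally monotone, let $\rho>0$, and let $J_{\rho A}=(I+\rho A)^{-1}$. For random parameters, we keep the separability and measurability assumptions of Theorem \ref{random}, and convergence is meant almost surely.

The first problem is $0\in Ax$. The inexact inertial proximal point algorithm is
\begin{equation}\label{ppa}
\mu^k=z^k+\alpha_k(z^k-z^{k-1}),\qquad z^{k+1}=\mu^k+\lambda_k(J_{\rho A}\mu^k+e^k-\mu^k).
\end{equation}

\begin{theorem}\label{thmppa}
Let $A$ have a zero, and let $\sum_k\|e^k\|<+\infty$. If the pairs $(\alpha_k,\lambda_k/2)$ satisfy the parameter conditions of Theorem \ref{main} or Theorem \ref{random}(i), then the sequence $\{z^k\}$ of \eqref{ppa} converges weakly to a zero of $A$. For $\lambda_k\equiv1$, this conclusion holds for all such problems, starting points and errors if and only if

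\noindent\emph{(i)} $\alpha\le\sqrt N$, when inertia $\alpha$ is applied once in every $N\ge2$ steps;

\noindent\emph{(ii)} $\nu_1^2+2\nu_1+2\nu_2\le1$, when the $\alpha_k$ are random as in Theorem \ref{random}.
\end{theorem}

\begin{proof}
The operator $T=2J_{\rho A}-I$ is nonexpansive, its fixed points are the zeros of $A$, and every nonexpansive operator on $H$ has this form \cite{BC}. The scheme \eqref{ppa} is \eqref{alg} for $T$, with relaxation $\lambda_k/2$ and errors $2e^k$. Conditions (i) and (ii) are \eqref{once} and \eqref{rand} with $\lambda=\frac12$.
\end{proof}

\begin{remark}
For $N=2$, part (i) raises the bound $\alpha\le1$ of \cite{MP,IH} to its optimal value $\sqrt2$. By (ii), if each step uses inertia $1$ with probability $\nu_1$ and no inertia otherwise, the exact range is $\nu_1\le\sqrt5-2$.
\end{remark}

The second problem is $0\in Ax+Bx$, where $B:H\to H$ satisfies $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for some $\beta>0$. With $\mu^k$ as before, the inexact inertial forward-backward algorithm is
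\begin{equation}\label{fb}
z^{k+1}=\mu^k+\lambda_k\big(J_{\rho A}(\mu^k-\rho(B\mu^k+e^{1,k}))+e^{2,k}-\mu^k\big).
\end{equation}

\begin{theorem}
Let $A+B$ have a zero, let $\rho\in(0,2\beta)$, and put $\tau=2\beta/(4\beta-\rho)$. Suppose that $\sum_k(\|e^{1,k}\|+\|e^{2,k}\|)<+\infty$, and that the pairs $(\alpha_k,\tau\lambda_k)$ satisfy the parameter conditions of Theorem \ref{main} or Theorem \ref{random}(i). Then the sequence $\{z^k\}$ of \eqref{fb} converges weakly to a zero of $A+B$.
\end{theorem}

\begin{proof}
By \cite[Proposition 26.1]{BC}, $J_{\rho A}(I-\rho B)=(1-\tau)I+\tau T$ for a nonexpansive $T$ whose fixed points are the zeros of $A+B$. Since $J_{\rho A}$ is nonexpansive, \eqref{fb} is \eqref{alg} for $T$, with relaxation $\tau\lambda_k$ and errors of norm at most $(\rho\|e^{1,k}\|+\|e^{2,k}\|)/\tau$.
\end{proof}

\begin{remark}
For $\rho=\beta$ and $\lambda_k\equiv1$ we have $\tau=\frac23$. Then \eqref{once} permits alternated inertia up to $(\sqrt{17}-1)/4\approx0.78$, whereas \cite[Lemma 6]{IH} gives $\frac12$. With $A=\partial g$ and $B=\nabla f$, the theorem applies to the minimization of $f+g$, where $g$ is proper, convex and lower semicontinuous, and $f$ is convex with a $\frac1\beta$-Lipschitz gradient.
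\end{remark}

\section{Conclusions}

Using nonexpansiveness between consecutive iterates, we replaced the step-by-step parameter conditions for \eqref{alg} by averaged ones. They are necessary and sufficient, boundary included, for the periodic families of Theorem \ref{periodic} and for the random inertia of Theorem \ref{random}. For general deterministic sequences we do not have a characterization. A gap remains between Theorems \ref{main} and \ref{converse}, and Example \ref{ex2} shows that the mean of the $v_k$ alone cannot close it. In particular, we do not know the largest period for which \eqref{mean} is always sufficient.

\end{document}
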